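\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\fa}{\mathfrak a}

\begin{document}

\title{Perturbation Theory to All Orders, Uniformly in Time, for Soft Brownian Liquids near the Ideal Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamics of interacting Brownian particles is often approached by perturbing around the ideal gas. An infinite liquid has no spectral gap, so it is not clear that such expansions hold at the long times from which transport coefficients are read. We prove that they do, at equilibrium and in every dimension, for stable Lipschitz pair potentials of finite range. Let $\beta\le1$ be the coupling and $z$ the activity, with $\beta z$ below a constant set by the potential. We close the dynamical hierarchy with the linearized inverse problem for the first $m$ correlation functions. This closure obeys the fluctuation-dissipation theorem exactly. Uniformly in time and wave vector, it gives the intermediate scattering function up to $O((\beta^2z)^m)$, and its self part and the self-diffusion coefficient up to $O((\beta^2z)^{m+1})$. These quantities therefore have asymptotic expansions to all orders in the density, in the coupling, and in $1/z$ at fixed small $\beta z$, with coefficients and remainders bounded uniformly in time. In particular, no logarithm enters the virial expansion of the self-diffusion coefficient at any order. We do not prove that the series converge, and hard cores are not covered.
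\end{abstract}

\section{Motivations}

Take an infinite assembly of Brownian particles at equilibrium, at low density or weak interaction. Its static correlations follow from the Mayer expansion around the ideal gas. One would like to obtain its time correlations and transport coefficients in the same way. K\"uhn and van Wijland \cite{KvW} propose this as an application of their diagrammatics for non-Gaussian theories. The Brownian ideal gas is indeed solvable without being Gaussian \cite{Velenich}, while approximations built on a Gaussian theory are hard to reconcile with the fluctuation-dissipation theorem (FDT) \cite{MR,ABL,KKJvW}. There is a second difficulty. The density is conserved, so relaxation times are unbounded. The usual estimates of a perturbative remainder grow with time, whereas a transport coefficient requires $t\to\infty$ at fixed density. With Newtonian dynamics the density expansion of transport coefficients does break down, and logarithms appear \cite{DC}. For Brownian particles, low orders have been computed by formal methods \cite{HHK,DL,DBJ,second}. We ask whether all orders exist, and whether they describe the true dynamics at all times.

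The closest rigorous results are of three kinds. A tagged particle satisfies a central limit theorem, with a variational formula for its diffusion coefficient \cite{GP,DFGW,Osada}. Diffusion coefficients are smooth in the density for the symmetric exclusion process \cite{LOV} and for continuum models that are reversible with respect to a Poisson process \cite{GGMN}. Those proofs use the independence built into the invariant measure, which a pair force destroys. Finally, mean-field systems have been expanded to all orders on finite time intervals \cite{HCR}, and their correlations have been estimated uniformly in time under confinement \cite{BD}. To our knowledge, no expansion to all orders that is uniform in time has been proved for an infinite liquid with pair forces.

We prove one here for soft potentials of finite range, within the domain of the Mayer expansion. Section~\ref{sec:setting} attaches an approximate dynamics to each Legendre transform of the free energy and states the results. Section~\ref{sec:poly} contains the main step. There we construct a projection on polynomials of the density that commutes with particle gradients and is orthogonal up to high powers of the small parameter. Section~\ref{sec:time} turns this static statement into a bound at all frequencies, and Section~\ref{sec:liquids} spells out the lowest order. Several ingredients are borrowed. Multilinear bases of density fluctuations underlie the kinetic theories of \cite{Andersen,Szamel}. Truncation by degree is used for lattice gases in \cite{LOV,LQSY}. Our two families of functions are an instance of the biorthogonal Appell systems of \cite{ADKS}.

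\section{Dynamics from the $m$-th Legendre transform}\label{sec:setting}

\subsection{The liquid and its observables}

Let $d\ge1$. Throughout, $w:\R^d\to\R$ is even, Lipschitz, compactly supported and stable: for some $B\ge0$ and every finite configuration $\xi$,
\[
H(\xi):=\sum_{\{x,y\}\subset\xi}w(x-y)\ge-B|\xi| .
\]
Harmonic spheres, $w(x)=(1-|x|)_+^2$, are an example, and attractive parts are allowed. The equations of motion are
\[
\dd x_i=-\beta\sum_{j\ne i}\nabla w(x_i-x_j)\,\dd t+\sqrt2\,\dd B_i ,
\]
with independent Brownian motions $B_i$. The activity is $z>0$, and we assume
\begin{equation}\label{region}
0<\beta\le1,\qquad \kappa:=\beta z\le\kappa_0,\qquad\text{and write}\qquad \eps:=\beta\sqrt z=\sqrt{\kappa\beta}.
\end{equation}
Here $\kappa_0\le1$ is a small constant depending only on $w$ and $d$. We choose it so that the Kirkwood--Salsburg theory applies \cite[Ch.~4]{Ruelle} and the condition in the Appendix holds. The finite-volume $n$-point functions are then bounded by $(Cz)^n$, and they converge to those of a translation-invariant Gibbs state $\mu$. We write $\E$ for its expectation and $\rho$ for its density.

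For a configuration $\eta$, put $\eta(\varphi)=\sum_{x\in\eta}\varphi(x)$ and $W(\xi|\eta)=H(\xi)+\sum_{x\in\xi,\,y\in\eta}w(x-y)$. The Gibbs property reads
\begin{equation}\label{GNZ}
\E\sum_{\xi\subset\eta,\ |\xi|=n}\Psi(\xi,\eta\setminus\xi)=\frac{z^n}{n!}\int_{\R^{dn}}\E\big[e^{-\beta W(\xi|\eta)}\Psi(\xi,\eta)\big]\dd\xi .
\end{equation}
For a list $Y$ of at most two points, set
\[
b_Y(\eta)=\exp\Big(-\beta\sum_{y\in Y}\sum_{x\in\eta}w(x-y)\Big),\qquad \langle\Phi,G\rangle_Y=\E[b_Y\overline\Phi G],
\]
with norm $\|\cdot\|_Y$. Then $\E b_0=\rho/z$. The other particles, seen from a tagged one at the origin, have law $\mu^0=(z/\rho)b_0\mu$, with expectation $\E^0$.

Let $\cD$ be the set of functions $g(\eta(\varphi_1),\dots,\eta(\varphi_r))$, where $\varphi_i\in C_c^\infty$ and $g$ is smooth with polynomially bounded derivatives. Write $\nabla_x$ for the gradient in the position of particle $x$, and $\partial=\sum_{x\in\eta}\nabla_x$. For $G\in\cD$ and $k\in\R^d$, define
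\begin{align*}
\cE(G,G)&=\E\sum_{x\in\eta}|\nabla_xG|^2&&\text{on }L^2(\mu),\\
\cE_k(G,G)&=\E^0\Big[\sum_{x\in\eta}|\nabla_xG|^2+|(\partial-ik)G|^2\Big]&&\text{on }L^2(\mu^0).
\end{align*}
We call these the collective and the tagged setting. Integration by parts represents each form by a symmetric operator, so the forms are closable. Let $A$ and $A_k$ be the nonnegative self-adjoint operators of their closures. This is the standard construction of the equilibrium dynamics \cite{AKR,Osada}.

The intermediate scattering function $F$ and its self part $F_s$ are given by
\begin{align*}
\big\langle\delta\eta(\varphi),e^{-tA}\delta\eta(\varphi)\big\rangle&=\rho\int F(k,t)|\hat\varphi(k)|^2\frac{\dd k}{(2\pi)^d},\\
F_s(k,t)&=\langle1,e^{-tA_k}1\rangle ,
\end{align*}
where $\delta\eta(\varphi)=\eta(\varphi)-\rho\int\varphi$. Statements on $F$ hold for almost every $k$. The structure factor is $S(k)=F(k,0)$. The mean square displacement $M(t)$ along a unit vector $\mathbf e$ has Laplace transform $2D(\lambda)/\lambda^2$, where \cite{GP,DFGW,Osada}
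\begin{equation}\label{var}
D(\lambda)=\inf_{G\in\cD}\E^0\Big[\lambda|G|^2+\sum_{x\in\eta}|\nabla_xG|^2+|\mathbf e-\partial G|^2\Big],\qquad\lambda>0.
\end{equation}
The self-diffusion coefficient is $D_s=\lim_{t\to\infty}M(t)/2t=D(0^+)$. These formulas are all that we use about the dynamics, and they may be taken as definitions.

\subsection{A closure that obeys the FDT}

Let $\cP_m$ be the $L^2$ closure of the polynomials of degree at most $m$ in the variables $\eta(\varphi)$. Restricting $\cE$ or $\cE_k$ to these polynomials, and closing, gives self-adjoint operators $A^{(m)}$ and $A_k^{(m)}$ on $\cP_m$. They define $F^{(m)}$ and $F_s^{(m)}$. Restricting \eqref{var} in the same way defines $D^{(m)}(\lambda)$, $M^{(m)}(t)$ and $D_s^{(m)}$.

This truncation is the linearized inverse problem, solved at each instant. To see this, add $-\theta(t)\Phi$ to the energy, with $\Phi=\eta(\varphi)$. The density $p_t$ of the state with respect to $\mu$ obeys
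\begin{equation}\label{forward}
\frac{\dd}{\dd t}\E[Gp_t]=-\cE(G,p_t)+\beta\theta(t)\,\E\Big[p_t\sum_{x\in\eta}\nabla\varphi(x)\cdot\nabla_xG\Big]
\end{equation}
for real $G$. Taking $G\in\cP_m$ gives the equations for the first $m$ correlation functions. One closes them with the Gibbs state that reproduces these functions by added potentials of at most $m$ bodies. That state defines the $m$-th Legendre transform, and $m=2$ is the effective potential of \cite{KvW}. To first order in the departure from equilibrium, the closure says that $p_t\in\cP_m$. For $m=1$ this is linearized dynamical density functional theory \cite{MT}. A two-body closure in the same spirit appears in \cite{TB}.

To first order in $\theta$, the last term of \eqref{forward} is $\beta\theta(t)\cE(G,\Phi)$. Since $\Phi\in\cP_m$, the truncated response of $G\in\cP_m$ to an impulse at time zero is
\[
\beta\langle G,A^{(m)}e^{-tA^{(m)}}\Phi\rangle=-\beta\frac{\dd}{\dd t}\langle G,e^{-tA^{(m)}}\Phi\rangle .
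\]
The FDT thus holds exactly for every $m\ge1$.

\subsection{Results}

\begin{theorem}\label{thm:closure}
Let $w$ be even, Lipschitz, compactly supported and stable. For each $m\ge1$ there is a constant $C_m$, depending only on $m$, $w$ and $d$, such that the following holds under \eqref{region}, for all $t\ge0$ and all $k$.

\smallskip\noindent
(a) If $\Phi\in\cP_n$ with $0\le n\le m$, then
\begin{align*}
\big\|(e^{-tA}-e^{-tA^{(m)}})\Phi\big\|&\le C_m\eps^{m+1-n}\|\Phi\|,\\
\big|\langle\Phi,(e^{-tA}-e^{-tA^{(m)}})\Phi\rangle\big|&\le C_m\eps^{2(m+1-n)}\|\Phi\|^2 .
\end{align*}
The same bounds hold for $A_k$ and $A_k^{(m)}$.

\smallskip\noindent
(b) The observables satisfy
\begin{align*}
|F-F^{(m)}|(k,t)&\le C_m\eps^{2m}S(k),& |F_s-F_s^{(m)}|(k,t)&\le C_m\eps^{2m+2},\\
|M(t)-M^{(m)}(t)|&\le C_m\eps^{2m+2}\,t,& 0\le D_s^{(m)}-D_s&\le C_m\eps^{2m+2}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:series}
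With $w$ as in Theorem~\ref{thm:closure}, let $X$ be one of $F(k,t)$, $F_s(k,t)$, $M(t)/2t$ and $D_s$. Let $s\downarrow0$ in one of three ways:
\begin{enumerate}
\item[(i)] low density: $s=z$, with $\beta\in(0,1]$ fixed;
\item[(ii)] weak coupling: $s=\beta$, with any $z>0$ fixed;
\item[(iii)] mean field: $s=1/z$, with $\beta z\in(0,\kappa_0]$ fixed.
\end{enumerate}
There are coefficients $X_j$, each bounded uniformly in $k$ and $t$, such that for every $r$
\[
X=\sum_{j<r}X_js^j+O(s^r),
\]
uniformly in $k\in\R^d$ and $t>0$. In (i) one may also take $s=\rho$.
\end{theorem}

\section{Polynomials of the density around a non-Gaussian state}\label{sec:poly}

\subsection{A useful pair of dual families}

Consider sequences $f=(f_n)_{n\ge0}$ of symmetric kernels $f_n\in L^2(\R^{dn})$, with
\[
\langle f,g\rangle=\sum_n\frac1{n!}\int\overline{f_n}\,g_n .
\]
We call $f_n$ the component of degree $n$, and write $\varphi^\otimes=(\varphi^{\otimes n})_n$. A kernel is \emph{elementary} if it is a finite combination of kernels $\varphi^{\otimes n}$ with $\varphi\in C_c^\infty$. Such kernels are dense among symmetric kernels, both in $L^2$ and in $H^1$.

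Define two linear maps from elementary kernels to functions of $\eta$ by
\begin{align}
P\varphi^\otimes&=\frac{\prod_{x\in\eta}(1+\varphi(x)/\sqrt z)}{\E\prod_{x\in\eta}(1+\varphi(x)/\sqrt z)},\label{P}\\
Q\varphi^\otimes&=e^{-\sqrt z\int\varphi}\sum_{\xi\subset\eta}e^{\beta W(\xi|\eta\setminus\xi)}\prod_{x\in\xi}\frac{\varphi(x)}{\sqrt z}.\label{Q}
\end{align}
These identities are read order by order in $\varphi$. The images under $P$ of the elementary kernels of degree at most $m$ are exactly the polynomials that define $\cP_m$. For the ideal gas $P=Q$, and both give the Charlier polynomials.

Introduce the insertion of a particle, and the averaged insertions of several particles:
\[
(a_xG)(\eta)=\sqrt z\,[G(\eta\cup x)-G(\eta)],\qquad (TG)_n(x_1,\dots,x_n)=\E[a_{x_1}\cdots a_{x_n}G].
\]
For $G\in\cD$, the kernels $(TG)_n$ are smooth and compactly supported. On kernels, put $(a_xf)_n=f_{n+1}(x,\cdot)$ and $(\partial f)_n=\sum_i\nabla_if_n$.

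We have $a_xP\varphi^\otimes=\varphi(x)P\varphi^\otimes$ and $\E P\varphi^\otimes=1$. Together with the translation invariance of $\mu$, this gives
\begin{equation}\label{alg}
TP=1,\qquad a_xP=Pa_x,\qquad Ta_x=a_xT,\qquad \partial P=P\partial,\qquad T\partial=\partial T.
\end{equation}
The factor $e^{\beta W}$ in \eqref{Q} cancels the Boltzmann factor in \eqref{GNZ}, so that
\[
\E[G\,Q\varphi^\otimes]=e^{-\sqrt z\int\varphi}\sum_n\frac{z^{n/2}}{n!}\int\varphi^{\otimes n}(\xi)\,\E G(\eta\cup\xi)\,\dd\xi .
\]
Expanding the exponential produces the alternating sums $a_{x_1}\cdots a_{x_n}G$. Hence $Q$ is the adjoint of $T$:
\begin{equation}\label{dual}
\E[\overline{Qf}\,G]=\langle f,TG\rangle .
\end{equation}

Let $T_{\le m}$ keep the components of degree at most $m$, and set $\Pi_m=PT_{\le m}$. By \eqref{alg}, this is a projection on $\cP_m$ that satisfies
\begin{equation}\label{commute}
\nabla_xa_x\Pi_m=\Pi_{m-1}\nabla_xa_x,\qquad\partial\,\Pi_m=\Pi_m\partial .
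\end{equation}
These relations will let us bound gradients by gradients, with no use of a spectral gap. The price is that $\Pi_m$ is not orthogonal. The rest of this section measures by how much.

\subsection{Diagrammatics for the overlaps}

Define the overlap matrices, with blocks indexed by degrees, by
\[
\langle f,\cG^Yg\rangle=\E[b_Y\overline{Pf}\,Pg],\qquad\langle f,\cK^Yg\rangle=\E[b_Y^{-1}\overline{Qf}\,Qg].
\]
We regard them as functions of $(\kappa,\beta)$ on
\[
R_\delta=\big([0,\kappa_0]\times[0,\delta]\big)\cup\big([0,\delta]\times[0,1]\big),\qquad0<\delta\le\kappa_0 .
\]
This set contains every point of \eqref{region} with $\eps\le\delta$.

We call a function on $R_\delta$, with values in a Banach space, \emph{smooth} if it and each of its derivatives are bounded, uniformly in auxiliary variables such as $Y$, $k$, $t$ and $\lambda$. We call it \emph{regular} if it remains smooth, and is holomorphic in $\kappa$, when the two $\kappa$-intervals are replaced by the discs $|\kappa|\le\kappa_0$ and $|\kappa|\le\delta$.

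\begin{lemma}\label{lem:gram}
For each $m$ there is $\delta>0$ such that, on $R_\delta$ and for $i,j\le m$, each of the blocks $\cG^Y_{ij}$ and $\cK^Y_{ij}$ is $\eps^{|i-j|}$ times a regular function with values in the bounded operators. Moreover $\log(\rho/z)$ is regular.
\end{lemma}

\begin{proof}
Take real $\varphi,\psi\in C_c^\infty$ and consider
\[
\E[b_YP\varphi^\otimes P\psi^\otimes]\qquad\text{and}\qquad\E[b_Y^{-1}Q\varphi^\otimes Q\psi^\otimes].
\]
Leave out for now the normalizations, namely the denominator of \eqref{P} and the first factor of \eqref{Q}. Each expression is then the average of a sum over two subsets of $\eta$. Record membership in these subsets by giving each particle a mark $\tau\subset\{1,2\}$.

In finite volume we obtain the partition function of a marked gas, divided by that of the original gas. A particle carries a factor $\varphi(x)/\sqrt z$ if $1\in\tau$, and a factor $\psi(x)/\sqrt z$ if $2\in\tau$. The whole configuration carries the one-body weight $b_Y^{\pm1}$. The pair potential is $c(\tau,\tau')w$, where
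\[
c(\tau,\tau')=1\quad\text{for }P,\qquad c(\tau,\tau')=1-|\tau\cup\tau'|\quad\text{for }Q .
\]

The logarithm is a sum of connected Mayer diagrams. In each diagram write $b_Y^{\pm1}=1+(b_Y^{\pm1}-1)$, and call the two resulting terms \emph{free} and \emph{anchored}. Let $(p,q)$ be the degree of a term in $(\varphi,\psi)$. The free terms with $p=q=0$ cancel against the original partition function. The other free terms with $q=0$, or with $p=0$, add up to the logarithm of our expression for $Y=\emptyset$ and $\psi=0$, or $\varphi=0$. Since $\E P\varphi^\otimes=\E Q\varphi^\otimes=1$, they cancel against the normalizations. What remains is anchored terms, and free terms with $p,q\ge1$.

A connected diagram on $n$ particles has at least $n-1$ bonds, and $n\ge\max(p,q)$. A free term therefore carries the factor
\begin{equation}\label{count}
z^{\,n-(p+q)/2}\beta^{\,n-1}=\eps^{|p-q|}\,\kappa^{\,n-\max(p,q)}\,\beta^{\min(p,q)-1}.
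\end{equation}
An anchored term carries one more $\beta$. All exponents are thus nonnegative.

Integrate over the unmarked particles and sum over $n$. The part of degree $(p,q)$ of the logarithm becomes a finite sum of expressions
\begin{equation}\label{term}
\eps^{|p-q|}\int K(x_1,\dots,x_r)\prod_{i\in I}\varphi(x_i)\prod_{j\in J}\psi(x_j)\,\dd x,
\end{equation}
where $I\cup J=\{1,\dots,r\}$, $|I|=p$ and $|J|=q$. The Appendix justifies this in infinite volume for $p,q\le m$. It also shows that $K$ is regular for each norm
\begin{equation}\label{mixed}
\sup_{x_V}\int|K|\,\dd x_{V^c},\qquad V\subset\{1,\dots,r\},
\end{equation}
where $V$ must be nonempty for a free term and is arbitrary for an anchored one.

In particular we may take $V=I$ and $V=J$. The inequality
\[
\Big|\int Kf(x_I)g(x_J)\Big|^2\le\int|K||f(x_I)|^2\ \int|K||g(x_J)|^2
\]
then shows that $K$ defines a bounded operator from $L^2(\R^{dq})$ to $L^2(\R^{dp})$, regular in $(\kappa,\beta)$.

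Now exponentiate. The anchored term of degree $(0,0)$ gives a regular scalar factor. For $P$ and $Y=\{0\}$, that term is $\log(\rho/z)$. The rest of the block $(i,j)$ is a finite sum of tensor products of operators \eqref{term}, restricted to symmetric kernels. The exponents $|p-q|$ in such a product add up to $|i-j|$ plus a nonnegative even number. Since $\eps^2=\kappa\beta$, the lemma follows.
\end{proof}

By \eqref{dual} and the Cauchy--Schwarz inequality, $|\langle f,TG\rangle|\le\langle f,\cK^Yf\rangle^{1/2}\|G\|_Y$. With $TP=1$, we obtain on $R_\delta$, for $f$ of degree at most $m$,
\begin{equation}\label{equiv}
\|T_{\le m}G\|\le C\|G\|_Y,\qquad C^{-1}\|f\|\le\|Pf\|_Y\le C\|f\| .
\end{equation}
We extend $P$, $Q$ and $T_{\le m}$ by continuity. From here on, constants may depend on $m$.

\subsection{What a truncation leaves out}

\begin{lemma}\label{lem:orth}
Let $f$ have a single component, of degree $n\le m$. On $R_\delta$, uniformly in $Y$, and for every $G$ with $\|G\|_Y<\infty$,
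\[
\big|\langle Pf,G-\Pi_mG\rangle_Y\big|\le C\eps^{m+1-n}\|f\|\,\|G\|_Y .
\]
\end{lemma}

\begin{proof}
Drop the index $Y$ on $b$, $\cG$ and $\cK$. Write $\|\Phi\|_*^2=\E[b^{-1}|\Phi|^2]$ and $\nu=m+1-n$. For $L\ge n$, set
\[
r_L=b\,Pf-\sum_{j\le L}Q\cG_{jn}f .
\]
By \eqref{dual}, the scalar product to be estimated is $\E[\overline{r_m}G]$. It is therefore enough to show $\|r_m\|_*^2\le C(\kappa\beta)^\nu\|f\|^2$. Expanding the square and using $TP=1$ gives
\begin{equation}\label{Z}
\|r_m\|_*^2=\langle f,Zf\rangle,\qquad Z=\sum_{i,j\le m}\cG_{ni}\cK_{ij}\cG_{jn}-\cG_{nn}.
\end{equation}
Only even powers of $\eps$ occur in $Z$, so $Z$ is regular by Lemma~\ref{lem:gram}. We will show that its low derivatives vanish on both axes. For this we may fix $Y$ and an elementary $f$, and let constants depend on them.

\emph{Step 1: a local approximation.} Fix also $\beta>0$ and $L\ge m$, and let $z\to0$. The function $\Phi=b\,Pf$ depends only on the particles in a fixed bounded set $\Lambda_0$. It is bounded by $Cz^{-n/2}e^{C|\eta\cap\Lambda_0|}$. Define $u$ on finite configurations, recursively in their size, by
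\begin{equation}\label{u}
\Phi(\eta)=\sum_{\xi\subset\eta}u(\xi)\,e^{\beta W(\xi|\eta\setminus\xi)}\qquad\text{for all finite }\eta .
\end{equation}

Suppose $\xi=\xi_1\cup\xi_2$, where $\xi_2$ is nonempty, lies outside $\Lambda_0$ and is out of interaction range of $\xi_1$. We claim that $u(\xi)=0$. By induction, $u$ vanishes on the proper subsets of $\xi$ that meet $\xi_2$. In \eqref{u} for $\eta=\xi$, the subsets of $\xi_1$ contribute $\Phi(\xi_1)$, which equals $\Phi(\xi)$. This proves the claim.

On configurations with $|\xi|\le L$, the function $u$ is therefore supported in a fixed bounded region, and it is bounded by $Cz^{-n/2}$. Let $\Phi_L$ be the sum \eqref{u} restricted to $|\xi|\le L$, now for arbitrary $\eta$. Both $\Phi$ and $\Phi_L$ depend only on $\eta\cap\Lambda$ for some bounded $\Lambda$. With $N=|\eta\cap\Lambda|$, they are bounded by $Cz^{-n/2}e^{CN}$, and they agree when $N\le L$. The bound on correlation functions gives $\mu(N\ge j)\le(Cz|\Lambda|)^j/j!$. Hence
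\[
\|\Phi-\Phi_L\|_*^2=O(z^{L+1-n}).
\]

\emph{Step 2: the size of $r_L$.} By \eqref{GNZ},
\[
\E[\Phi_LG]=\sum_{j\le L}\frac{z^j}{j!}\int_{\R^{dj}}u(\xi)\,\E G(\eta\cup\xi)\,\dd\xi .
\]
Since $G(\eta\cup\xi)=\prod_{x\in\xi}(1+a_x/\sqrt z)\,G(\eta)$, equation \eqref{dual} shows that $\Phi_L=Qg$ for some $g$ of degree at most $L$.

Let $\Pi_L^\dagger$ be the adjoint of $\Pi_L$ for the pairing $\E[\overline\Phi G]$. It fixes $Qg$, because $T_{\le L}\Pi_L=T_{\le L}$. It maps $b\,Pf$ to $\sum_{j\le L}Q\cG_{jn}f$. By \eqref{equiv} at level $L$, it is bounded for $\|\cdot\|_*$, uniformly as $z\to0$. Thus
\[
r_L=(1-\Pi_L^\dagger)(\Phi-\Phi_L),\qquad\|r_L\|_*=O(\kappa^{(L+1-n)/2}).
\]

\emph{Step 3: vanishing on the axes.} We have $r_m=r_L+\sum_{m<j\le L}Q\cG_{jn}f$. At fixed $\beta>0$ and as $\kappa\to0$, this gives
\[
\langle f,Zf\rangle=\sum_{m<i,j\le L}\langle\cG_{in}f,\cK_{ij}\cG_{jn}f\rangle+O(\kappa^{(L+1-n)/2}).
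\]
By Lemma~\ref{lem:gram} at level $L$, the term $(i,j)$ is a regular function times
\[
\eps^{(i-n)+|i-j|+(j-n)}=(\kappa\beta)^{\max(i,j)-n},
\]
which is divisible by $(\kappa\beta)^\nu$. Since $L$ is arbitrary, this determines every Taylor coefficient of $\langle f,Zf\rangle$ at $\kappa=0$. Those of order less than $\nu$ vanish. Each of the others is $\beta^\nu$ times a smooth function of $\beta\in[0,1]$.

For $j<\nu$, the holomorphic function $\kappa\mapsto\partial_\beta^j\langle f,Zf\rangle|_{\beta=0}$ therefore has all its Taylor coefficients equal to zero, so it vanishes. By density of the elementary kernels and polarization,
\[
\partial_\kappa^jZ(0,\beta)=0,\qquad\partial_\beta^jZ(\kappa,0)=0\qquad(j<\nu).
\]
Apply Taylor's formula in each variable, on each of the two rectangles of $R_\delta$. This gives $\|Z\|\le(\kappa\beta)^\nu\sup\|\partial_\kappa^\nu\partial_\beta^\nu Z\|$. The supremum is bounded uniformly in $Y$ by Lemma~\ref{lem:gram}.
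\end{proof}

\section{From static overlaps to all times}\label{sec:time}

We treat the two settings together, and write $\cE$ and $A$ also for $\cE_k$ and $A_k$. Until Section~\ref{sec:proofs} we work on $R_\delta$, and $\lambda\ne0$ ranges over the sector $|\arg\lambda|\le3\pi/4$. No constant depends on $\lambda$ or $k$.

\subsection{The truncated resolvent}\label{sec:trunc}

Set
\[
\fa(G,U)=\lambda\langle G,U\rangle+\cE(G,U),\qquad|||G|||^2=|\lambda|\,\|G\|^2+\cE(G,G).
\]
In the sector, $|\fa(G,G)|\ge c\,|||G|||^2$ with an absolute constant $c>0$. By \eqref{GNZ}, the collective and the tagged form are respectively
\begin{equation}\label{forms}
\int\|\nabla_xa_xG\|_{x}^2\,\dd x\qquad\text{and}\qquad\frac z\rho\Big[\int e^{-\beta w(x)}\|\nabla_xa_xG\|_{0,x}^2\,\dd x+\|(\partial-ik)G\|_0^2\Big].
\end{equation}
On kernels, define
\[
\mathcal N(g)^2=|\lambda|\,\|g\|^2+\int\|\nabla_xa_xg\|^2\dd x+\|(\partial-ik)g\|^2,
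\]
omitting the last term in the collective setting. This norm does not involve $\kappa$ or $\beta$.

By \eqref{alg} and \eqref{equiv}, $\mathcal N(g)$ is equivalent to $|||Pg|||$ in degrees at most $m$. The form domain of $A^{(m)}$ is therefore the image under $P$ of the $H^1$ kernels of those degrees. By Lemma~\ref{lem:gram} and \eqref{forms}, for components $g_i$ and $g'_j$ of degrees $i$ and $j$,
\[
\fa(Pg_i,Pg'_j)=\eps^{|i-j|}\,\tilde\fa_{ij}(g_i,g'_j),
\]
where $\tilde\fa_{ij}$ is smooth as a bounded form for $\mathcal N$. The diagonal forms $\tilde\fa_{jj}$ are uniformly coercive. By continuity this remains true where $\kappa\beta=0$.

We need two kinds of sources $\ell$, each with a degree $n$ and a size $\sigma$:
\begin{enumerate}
\item[(I)] $\ell(G)=\langle G,Pf\rangle$, where $f$ is a fixed kernel of degree $n\le m$, and $\sigma=|\lambda|^{-1/2}\|f\|$;
\item[(II)] $\ell(G)=\langle\mathbf e\cdot\partial G,1\rangle$ in the tagged setting at $k=0$, with $n=0$ and $\sigma=1$.
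\end{enumerate}
In both cases Lemma~\ref{lem:gram} gives $\ell(Pg_i)=\sigma\eps^{|i-n|}\tilde\ell_i(g_i)$, where $\tilde\ell_i$ is smooth for the norm dual to $\mathcal N$.

Let $U$ solve $\fa(G,U)=\ell(G)$ for all $G$ in the form domain of $A$. Let $U^{(m)}$ solve the same problem in the form domain of $A^{(m)}$. Both exist by the Lax--Milgram lemma. Write
\begin{equation}\label{ansatz}
U^{(m)}=\sigma\sum_{j\le m}\eps^{\,j-n}Pg_j .
\end{equation}
After multiplication by $\eps^{n-i}/\sigma$, the equation tested in degree $i$ becomes
\begin{equation}\label{system}
\sum_{j\le i}\tilde\fa_{ij}(\cdot,g_j)+\sum_{i<j\le m}(\kappa\beta)^{j-i}\,\tilde\fa_{ij}(\cdot,g_j)=(\kappa\beta)^{(n-i)_+}\,\tilde\ell_i .
\end{equation}

The first sum is a triangular system with uniformly invertible diagonal. The second has norm $O(\delta)$. After decreasing $\delta$, the system is uniformly invertible, and its coefficients are smooth. Hence the $g_j$ are smooth for $\mathcal N$. In particular,
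\begin{equation}\label{smooth}
\mathcal N(g_j)\le C,\qquad\text{and}\qquad\sigma^{-2}\ell(U^{(m)})=\sum_{j\le m}(\kappa\beta)^{(j-n)_+}\tilde\ell_j(g_j)\quad\text{is smooth.}
\end{equation}

\subsection{Comparison with the exact resolvent}

Let $G\in\cD$ and $G'=G-\Pi_mG$. By \eqref{commute},
\[
\nabla_xa_xG'=(1-\Pi_{m-1})\nabla_xa_xG,\qquad(\partial-ik)G'=(1-\Pi_m)(\partial-ik)G .
\]
We apply Lemma~\ref{lem:orth} to each term of $\fa(G',Pg_j)$. In the gradient term of \eqref{forms}, we use it at fixed $x$, with level $m-1$ and the kernel $\nabla_xa_xg_j$ of degree $j-1$. We then integrate over $x$ by the Cauchy--Schwarz inequality. This term is absent if $j=0$. In the other terms, we use it with level $m$ and the kernels $g_j$ and $(\partial-ik)g_j$. The power of $\eps$ is the same each time. The source is treated likewise, and we obtain
\begin{align*}
|\fa(G',Pg_j)|&\le C\eps^{m+1-j}\,\mathcal N(g_j)\,|||G|||,\\
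|\ell(G')|&\le C\eps^{m+1-n}\sigma\,|||G||| .
\end{align*}

The function $\Pi_mG$ is an admissible test function for $U^{(m)}$. With \eqref{ansatz} and \eqref{smooth}, it follows that
\[
|\fa(G,U-U^{(m)})|=|\ell(G')-\fa(G',U^{(m)})|\le C\eps^{m+1-n}\sigma\,|||G||| .
\]
Since $\cD$ is a core, we may let $G$ tend to $U-U^{(m)}$. Coercivity gives
\begin{equation}\label{strong}
|||U-U^{(m)}|||\le C\eps^{m+1-n}\sigma .
\end{equation}

Matrix elements have a quadratic error, by the usual Galerkin argument. Let $\ell'$ be a second source, of degree $n'$ and size $\sigma'$. Let $V$ and $V^{(m)}$ be its solutions at $\bar\lambda$, so that $\overline{\ell'(G)}=\fa(V,G)$. Because $\fa(V^{(m)},U-U^{(m)})=0$,
\begin{equation}\label{weak}
|\ell'(U-U^{(m)})|=|\fa(V-V^{(m)},U-U^{(m)})|\le C\eps^{2m+2-n-n'}\sigma\sigma' .
\end{equation}

\subsection{Proofs of the theorems}\label{sec:proofs}

For $t>0$, let $\gamma_t$ consist of the arc $|\lambda|=1/t$, $|\arg\lambda|\le3\pi/4$, and of the two rays $\arg\lambda=\pm3\pi/4$ that leave it, oriented upwards. Rescaling $\lambda$ by $t$ shows that
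\begin{equation}\label{contour}
|\chi(\lambda)|\le|\lambda|^{-p}\quad\Longrightarrow\quad\Big|\frac1{2\pi i}\int_{\gamma_t}e^{\lambda t}\chi(\lambda)\,\dd\lambda\Big|\le Ct^{p-1},\qquad p=1,2.
\end{equation}
The same holds for vector-valued $\chi$. If $\chi$ is holomorphic in the sector, the integral is its inverse Laplace transform.

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
Suppose first that $(\kappa,\beta)\in R_\delta$. For a source of kind (I), $U=(\lambda+A)^{-1}Pf$, and $U^{(m)}$ is the truncated resolvent applied to $Pf$. By \eqref{equiv}, any $\Phi\in\cP_n$ equals $\sum_{j\le n}Pf_j$ with $\|f_j\|\le C\|\Phi\|$.

By \eqref{strong}, the two resolvents applied to $\Phi$ differ by at most $C\eps^{m+1-n}\|\Phi\|/|\lambda|$ in $L^2$. By \eqref{weak}, their matrix elements in $\Phi$ differ by at most $C\eps^{2(m+1-n)}\|\Phi\|^2/|\lambda|$. Part (a) follows from \eqref{contour} with $p=1$.

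Taking $\Phi=1$ in the tagged setting gives the bound on $F_s$. Taking $\Phi=\delta\eta(\varphi)$ in the collective setting gives
\[
\Big|\int(F-F^{(m)})|\hat\varphi|^2\Big|\le C\eps^{2m}\int S|\hat\varphi|^2
\]
for every $\varphi$, which is the bound on $F$.

For the source (II), expanding the square in \eqref{var} gives $D(\lambda)=1-\overline{\ell(U)}$ and $D^{(m)}(\lambda)=1-\overline{\ell(U^{(m)})}$. These expressions are holomorphic in $\lambda$, and coercivity bounds them in the sector by an absolute constant. By \eqref{weak}, they differ by at most $C\eps^{2m+2}$. The bound on $M$ follows from \eqref{contour} with $p=2$. The bound on $D_s$ follows as $\lambda\downarrow0$, and $D_s^{(m)}\ge D_s$ because the infimum is over a smaller set.

Outside $R_\delta$ we have $\eps\ge\delta$. The semigroups are contractions, and $D(\lambda)$ and $D^{(m)}(\lambda)$ are bounded as above. All statements then hold after increasing $C_m$.
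\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
Apply \eqref{contour} to each $(\kappa,\beta)$-derivative in \eqref{smooth}. This shows that $F_s^{(m)}(k,t)$ and $M^{(m)}(t)/2t$ are smooth on $R_\delta$, uniformly in $k$ and $t$.

The same argument applies to the quadratic form $f\mapsto\langle Pf,e^{-tA^{(m)}}Pf\rangle$ on $L^2(\R^d)$. Its Fourier multiplier is $(\rho/z)F^{(m)}$. Hence $F^{(m)}(\cdot,t)$ is smooth with values in $L^\infty$, uniformly in $t$.

The functions $D^{(m)}(\lambda)$ are smooth uniformly in $\lambda>0$, and they decrease to $D_s^{(m)}$ as $\lambda\downarrow0$. By the Arzel\`a--Ascoli theorem, $D_s^{(m)}$ is smooth too.

In each of the three regimes, $(\kappa,\beta)$ is an affine function of $s$, it lies in $R_\delta$ for small $s$, and $\eps^2=O(s)$. Take $m=r$. Theorem~\ref{thm:closure} gives $X=X^{(m)}+O(s^r)$, since $S$ is bounded. Taylor's formula for $X^{(m)}$ gives the expansion and the uniform bounds. The coefficients do not depend on $m$, by uniqueness of asymptotic expansions.

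Finally, at fixed $\beta$ the map $z\mapsto\rho$ is smooth with nonzero derivative at $z=0$, by Lemma~\ref{lem:gram}. We may therefore use $\rho$ as the variable in (i).
\end{proof}

\section{Translation into the language of simple liquids}\label{sec:liquids}

Every coefficient in Theorem~\ref{thm:series} is obtained by expanding the finite system \eqref{system}. At $m=1$ this can be done by hand. Let $h$ be the total correlation function, so that $S=1+\rho\hat h$.

\begin{corollary}
With $w$ as in Theorem~\ref{thm:closure}, and uniformly under \eqref{region} and in $k$ and $t$,
\begin{align}
F(k,t)&=S(k)\,e^{-k^2t/S(k)}+O(\beta^2z),\label{deGennes}\\
D_s&=1-\frac1\rho\int\frac{(\mathbf e\cdot k)^2}{k^2}\,\frac{(S(k)-1)^2}{1+S(k)}\,\frac{\dd k}{(2\pi)^d}+O(\beta^3z).\label{oneloop}
\end{align}
At fixed $\beta$ and as $\rho\to0$,
\begin{equation}\label{virial}
D_s=1-\frac\rho2\sup_{\varphi\in C_c^\infty}\int e^{-\beta w}\big(2\,\mathbf e\cdot\nabla\varphi-|\nabla\varphi|^2\big)+O(\rho^2).
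\end{equation}
\end{corollary}

\begin{proof}
On the functions $\delta\eta(\varphi)$, the squared norm and the form $\cE$ have multipliers $\rho S(k)$ and $\rho k^2$. Hence $F^{(1)}=Se^{-k^2t/S}$, which gives \eqref{deGennes}.

Inserting $G=\eta(\varphi)$ in \eqref{var} gives
\[
D_s^{(1)}=1-\sup_\varphi\Big\{2\rho\int h\,\mathbf e\cdot\nabla\varphi-\rho\int(1+h)|\nabla\varphi|^2-\frac{z^2}\rho\langle\nabla\varphi,\cG^{0}_{11}\nabla\varphi\rangle\Big\}.
\]
The Appendix shows that $h=O(\beta)$ in $L^1\cap L^\infty$. On $R_\delta$, the count \eqref{count} for anchored terms gives
\[
(z/\rho)\,\cG_{11}^0=\cG_{11}^\emptyset+O(\beta),
\]
and $z\cG_{11}^\emptyset$ has multiplier $\rho S$. The quadratic part of the bracket therefore has multiplier $-\rho k^2(1+S)$, up to a relative error $O(\beta)$. It is uniformly coercive by \eqref{equiv}.

Maximizing gives the integral in \eqref{oneloop}, which is $O(\beta^2z)$, up to the same relative error. Theorem~\ref{thm:closure} adds an error $O(\beta^4z^2)=O(\beta^3z)$. Outside $R_\delta$, the quantity $\beta^3z$ is bounded below and there is nothing to prove.

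As $z\to0$ at fixed $\beta$, we have $h=e^{-\beta w}-1+O(z)$ in $L^1\cap L^\infty$. Also $\cG^0_{11}$ is multiplication by $e^{-\beta w}$, up to $O(z)$. Replacing $\varphi$ by $\varphi/2$ gives \eqref{virial}.
\end{proof}

Equation \eqref{deGennes} is de Gennes narrowing. If one inserts the random-phase form $S=(1+\beta\rho\hat w)^{-1}$ into \eqref{oneloop}, one finds the one-loop formula of \cite{DL,DBJ}. Equation \eqref{virial} is the two-body problem whose hard-sphere version is solved in \cite{HHK}. These formulas are known, and what the corollary adds is the error terms.

\section{Outlook}

For soft potentials of finite range and small $\beta z$, we have shown that the linearized dynamics attached to the $m$-th Legendre transform approximates the equilibrium dynamics at all times. Each further transform gains a factor $\beta^2z$, and none of them violates the FDT. For the second Legendre transform studied in \cite{KvW}, the error is $O((\beta^2z)^2)$ on the scattering function and $O((\beta^2z)^3)$ on the self-diffusion coefficient. The expansions of these observables around the ideal gas thus contain no term that grows with time, and no logarithm of the density.

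Three questions remain open. First, our constants grow with $m$, so the expansions are only shown to be asymptotic. We do not know whether the virial series of $D_s$ converges. Second, the dual family \eqref{Q} contains $e^{+\beta W}$, which is why $w$ must be bounded. Hard spheres would require an insertion that pushes neighbors aside. Third, the restriction on $\beta z$ enters only through the static arguments of Section~\ref{sec:poly}. If Lemmas~\ref{lem:gram} and~\ref{lem:orth} can be established in a larger part of the mean-field fluid phase, Section~\ref{sec:time} carries over to it. Nothing here is claimed about the glassy regime.

\section{Appendix: tree bounds for the marked gas}

We use the tree identity of Brydges and Federbush \cite{BF,Brydges}. For real numbers $v_{ij}$, $1\le i<j\le n$,
\[
\sum_{\text{connected graphs}}\ \prod_{ij}(e^{-v_{ij}}-1)=\sum_{\text{trees }\mathsf t}\ \prod_{ij\in\mathsf t}(-v_{ij})\int\pi_{\mathsf t}(\dd s)\,e^{-\sum_{i<j}s_{ij}v_{ij}} .
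\]
Here $\pi_{\mathsf t}$ is a probability measure that does not depend on $v$. It is carried by convex combinations of the matrices $\mathbf 1[i\text{ and }j\text{ lie in the same block}]$ of partitions of $\{1,\dots,n\}$.

Take $v_{ij}=\beta c(\tau_i,\tau_j)w(x_i-x_j)$. Stability gives $\sum s_{ij}w(x_i-x_j)\ge-Bn$. If $p,q\le m$, at most $2m$ particles are marked. Then $c\ne1$ on at most $2mn$ pairs, and $|c-1|\le2$. Hence
\[
\sum_{i<j}s_{ij}v_{ij}\ge-\beta\,(B+4m\|w\|_\infty)\,n .
\]
For an anchored term, write
\[
b_Y^{\pm1}-1=\mp\beta\sum_{i\le n}\sum_{y\in Y}w(x_i-y)\int_0^1b_Y^{\pm\theta}\,\dd\theta .
\]
This adds a factor $\beta$, one edge from the tree to a point of $Y$, and a factor at most $e^{2\beta\|w\|_\infty n}$.

Extract the factor $\beta^{n-1}$, or $\beta^n$ for an anchored term. The $j$-th $\beta$-derivative of what remains is at most
\[
C_j\,n^{2j}\,e^{(B+(4m+2)\beta\|w\|_\infty)n}\sum_{\mathsf t}\ \prod_{\text{edges}}|w| ,
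\]
where the sum includes the choice of the extra edge, if there is one.

Fix the variables $x_V$ as in \eqref{mixed}. Root the tree at a vertex of $V$, or at the point of $Y$ for an anchored term. Bound by $\|w\|_\infty$ each edge whose endpoint farther from the root is in $V$. Integrate the other vertices from the leaves inward. Each edge then costs at most
\[
\omega=\max(1,\|w\|_1,\|w\|_\infty).
\]
There are $n^{n-2}$ trees, at most $2n$ extra edges, and at most $n^{2m}$ ways of placing the marks. The diagram has a prefactor $1/n!$, and $n^n/n!\le e^n$. By \eqref{count}, the norm \eqref{mixed} of $\partial_\beta^jK$ is therefore at most
\[
C_j\sum_{n\ge\max(p,q,1)}n^{2j+2m}\,|\kappa|^{\,n-\max(p,q)}\Big(\omega\,e^{B+1+(4m+2)\beta\|w\|_\infty}\Big)^n .
\]

We require $\kappa_0\le(4\omega e^{B+1})^{-1}$, which does not involve $m$. We then choose $\delta\le\kappa_0$ with
\[
e^{(4m+2)\delta\|w\|_\infty}\le2,\qquad\delta\,\omega\,e^{B+1+(4m+2)\|w\|_\infty}\le\tfrac12 .
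\]
On both parts of $R_\delta$, with complex $\kappa$, the geometric ratio is at most $1/2$. The series and all its derivatives thus converge uniformly, also uniformly in $Y$. This proves that $K$ is regular.

For $P$ with $Y=\emptyset$, the term $(4m+2)\beta\|w\|_\infty$ is absent, and the bounds hold on all of \eqref{region}. The truncated pair function $\rho^2h$ is the sum of the diagrams with two distinct marked particles. It equals $z^2\beta$ times a kernel that is bounded in $L^1\cap L^\infty$. Moreover $\rho/z=\E b_0\ge e^{-\beta\rho\|w\|_1}$ is bounded below, by Jensen's inequality and $\rho\le Cz$. Hence $h=O(\beta)$ in these norms, and $S$ is bounded.

It remains to justify the expansion itself. In a finite volume, each coefficient of degree at most $(m,m)$ of the marked partition function is entire in $z$, by the stability bound above. The identity between the partition function and the exponential of the connected sum holds as a formal series in $z$, $\varphi$ and $\psi$. By absolute convergence, it holds at our value of $z$ up to degree $(m,m)$.

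After the free unmarked diagrams are removed, every diagram is tied to $Y$ or to the support of $\varphi$ or $\psi$. The connected sum therefore has an infinite-volume limit, by dominated convergence. The averages in question are those of local functions bounded by $Ce^{C|\eta\cap\Lambda|}$, with $\Lambda$ bounded. They converge to their averages under $\mu$, because the correlation functions converge and are bounded by $(Cz)^n$. This completes the proof of Lemma~\ref{lem:gram}.

\end{document}
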